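# Prediction with Adversarially Missing Data

Claude

*Autonomous unpublished manuscript*

One way to stress-test predictors on incomplete data is to reassign the missingness patterns of a table to its rows so that the sum of the hidden values is as large as possible. We ask whether this "adversarial" mechanism makes prediction harder than assigning the same patterns at random. For Gaussian features and a linear response, it never does. For $n$ rows of $d$ independent log-concave features, we compute the limiting risks of adaptive linear regression and of mean imputation at every value of $(\log n)/d$. The mechanism acts as logistic self-masking, except that it also discloses one statistic of the hidden entries. In the Gaussian case, this leak lets mean imputation predict the normalized sum of the features with risk of order exactly $1/\log n+(\log n)/d$ for $\log n\le d$. Under random assignment, every predictor has constant risk.

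*Key words:* Missing not at random; Adaptive linear regression; Random assignment.

## 1. Introduction

Methods for prediction with missing data are often compared on tables from which entries were deleted on purpose. Bertsimas, Delarue and Pauphilet (2021, Section 5.1) proposed a deletion scheme that keeps the patterns of a real data set and permutes them across rows so as to maximize the total hidden value. They label it adversarial, and find that the advantage of adaptive models over imputation is most frequent in this setting.

The same paper argues that data not missing at random (NMAR) is favorable for prediction. This raises a question which, to our knowledge, has not been studied: *is the adversarial assignment harder than a random assignment of the same patterns, and by how much?*

*Contributions and outline.* We give three answers.

- With Gaussian features it is never harder, for any covariance, list of patterns and sample size. For well-conditioned features it is easier by a factor of at most order $\log n$ (Theorem 1).
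- With independent log-concave features and random patterns, we obtain exact limiting risks (Theorem 2, our main result). They show that right-skewed features can make the mechanism strictly harder, and they quantify the advantage of adaptive models.
- The mechanism leaks the sum of the features. For Gaussian features we determine the size of the leak up to constants for all $n$ and $d$ (Theorem 3). This shows that the factor $\log n$ is attained.

Section 2 defines the mechanism and reviews related work. Section 3 treats arbitrary patterns and Section 4 random ones. The longer proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Logarithms are natural and $H$ is the binary entropy. Constants $c,C>0$ may change from line to line. They are universal in the statements of Section 3 and depend only on the missing rate $\rho$ in Section 4.

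## 2. Motivating literature review

### 2.1. The adversarial mechanism

Let $X^{(1)},\dots,X^{(n)}\in\mathbb R^d$ be i.i.d. rows with a density, where $n\ge2$. Let $\mathcal L=(P^{(1)},\dots,P^{(n)})$ be a list of patterns in $\{0,1\}^d$, independent of the rows, in which $1$ marks a missing entry.

**Definition 1.** The *adversarial assignment* is a permutation $\sigma$ drawn uniformly from the maximizers of $\sum_i P^{(\sigma(i))\top}X^{(i)}$. We write $(X,M)=(X^{(1)},P^{(\sigma(1))})$ for a typical row and its pattern.

The assigned patterns are almost surely unique. Each row keeps its response $Y=\beta^\top X$; independent noise would add the same constant to every risk below. We compare the smallest values of $\mathbb E(Y-\hat Y)^2$ over three classes of predictors:

- $R_{\rm Bayes}(\beta)$, over all functions of $M$ and the observed entries;
- $R_{\rm lin}(\beta)$, over fully adaptive linear models $b(M)+\sum_{j:M_j=0}w_j(M)X_j$;
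- $R_{\rm imp}(\beta)$, over affine functions of the row after each missing $X_j$ is replaced by $\mathbb E[X_j\mid M_j=0]$.

Thus $R_{\rm Bayes}\le R_{\rm lin}\le R_{\rm imp}$. Our reference $R_0(\beta)$ is the Bayes risk when $\sigma$ is uniformly random. In that case the data is missing completely at random (MCAR), and $M$ has the same law as before.

We use two elementary facts. Let $-c_m$ be the optimal value for rows $2,\dots,n$ once a copy of $m$ is removed from the list. Then
$$M\in\arg\max_{m\in\mathcal L}\;(m^\top X-c_m).\tag{1}$$
Also $\mathbb P(M=m\mid X)\le\mathbb P(m\in\mathcal L)\le n\,\mathbb P(M=m)$. So the law of $X$ given $M=m$ has a density $h_m$ relative to the law of $X$, with
$$h_m\le n_m:=\min\{n,\,1/\mathbb P(M=m)\}.\tag{2}$$

### 2.2. Informative missingness and prediction

Proposition 1 of Bertsimas et al. (2021) asserts that informative missingness lowers the Bayes risk. This fails in general. The revised paper (Bertsimas et al. 2024) gives a counterexample, and a necessary and sufficient condition when only one feature can be missing. It also retains the adversarial benchmark, in which many features can be missing.

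It is classical that self-selection can shrink Gaussian variances (Heckman and Honoré 1990). Bücker (2026, Lemma C.1) bounds this effect for one variable under logistic selection, using the Brascamp–Lieb and Cramér–Rao inequalities. Theorem 1 follows similar reasoning for a mechanism that couples all rows and features.

### 2.3. Assignment vs. coding

The law of $(X,M)$ is an expected minibatch transport plan (Fatras et al. 2020). Boïté et al. (2026) and Jeon (2026) study its convergence as $n$ grows with the marginals fixed. Mordant and Segers (2021) study assignment with independent Gaussian scores.

If each row could take its favorite pattern, the list would be a random codebook. Much is known about that problem. Good codes imitate the optimal test channel (Weissman and Ordentlich 2005), and their second-order behavior is governed by a sum of independent terms (Dembo and Kontoyiannis 2002). The best score is tied to information-constrained transport (Bai et al. 2020, Liu 2026).

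We borrow these ideas, together with the use of log-Sobolev inequalities for maxima (Chatterjee 2014) and of expansion to control optimal assignments (Frieze and Sorkin 2007). What is new here is control of the *variance of one matched score* when rows compete for patterns, uniformly in $n$ and $d$, and the prediction risks that follow from it.

## 3. Adversarial missingness with Gaussian features

In this section the list is arbitrary and fixed.

### 3.1. Comparison with random assignment

**Theorem 1.** *Let the rows be $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$ has condition number $\kappa$. For every fixed list and every $\beta$,*
$$\frac{R_0(\beta)}{2048\,\kappa\log(2n)}\le R_{\rm Bayes}(\beta)\le R_{\rm lin}(\beta)\le R_0(\beta).$$
*The same inequalities hold conditionally on each pattern.*

Appendix A contains the proof. The tables for which a given assignment is optimal form a convex cone, and conditioning a Gaussian vector on a convex set cannot increase its covariance. In the other direction, raising a hidden entry never changes the pattern, which limits what the pattern can reveal.

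**Remark 1.** To reach $R_0(\beta)$ it suffices to keep the MCAR coefficients and refit one intercept per pattern.

### 3.2. A leak

The gain can be large. Let $e_n$ be the expected maximum of $n$ independent standard Gaussian variables.

**Proposition 1.** *Let the rows be $\mathcal N(0,\Sigma)$ and let $\pi\in\mathbb R^d$. Put $z_a=P^{(a)}-\pi$, $s_a=(z_a^\top\Sigma z_a)^{1/2}$ and $\bar s=n^{-1}\sum_as_a$. Suppose that $z_a^\top\Sigma z_b\le\delta s_as_b$ for all $a\ne b$, where $\delta\in[0,1]$. Then $Y=(\mathbf 1-\pi)^\top X$ and $\hat Y=\sum_{j:M_j=0}X_j+e_ns_{\sigma(1)}$ satisfy*
$$\mathbb E|Y-\hat Y|\le C\bar s\left(\frac1{\sqrt{\log n}}+\delta\sqrt{\log n}\right).$$

*Proof.* We use three standard facts on Gaussian maxima. The maximum of $n$ independent standard Gaussians has variance at most $C/\log n$. Also $e_n\le\sqrt{2\log n}$, and $e_n-e_r\le C(1+\log(n/r))/\sqrt{\log n}$ for $r\le n$.

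We have $Y-\hat Y=z_{\sigma(1)}^\top X-e_ns_{\sigma(1)}$, and $\sigma$ attains $V=\max_\tau\sum_iz_{\tau(i)}^\top X^{(i)}$. The matched score of pattern $a$ is at most $\max_iz_a^\top X^{(i)}$, which has mean $e_ns_a$. Hence
$$\mathbb E|Y-\hat Y|\le C\bar s/\sqrt{\log n}+e_n\bar s-\mathbb EV/n.$$
For $a\neq b$, $(z_a-z_b)^\top\Sigma(z_a-z_b)\ge(1-\delta)(s_a^2+s_b^2)$. By the Sudakov–Fernique inequality, $\mathbb EV$ is at least $\sqrt{1-\delta}$ times the expected optimum for independent scores $s_aG_{ia}$ with $G_{ia}\sim\mathcal N(0,1)$. In that problem, let the patterns choose rows greedily in a uniformly random order. This earns $\bar s\sum_{r\le n}e_r\ge n\bar s\,(e_n-C/\sqrt{\log n})$ in expectation, and the claim follows. □

**Example 1.** Draw the entries of the patterns independently, with rates $\pi_j$ bounded away from $0$ and $1$, and let $\kappa$ be bounded. Hoeffding's inequality gives $\delta=O(\sqrt{(\log n)/d})$ with high probability. Under MCAR, every predictor of $Y$ has error of order at least $\bar s$. Under the adversarial assignment, the error of $\hat Y$ is $o(\bar s)$ whenever $n\to\infty$ and $\log n=o(\sqrt d)$.

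## 4. Exact risks in high dimension

Fix a rational $\rho\in(0,1)$ and consider dimensions for which $\rho d$ is an integer. The patterns are now i.i.d. uniform on $\mathcal M=\{m\in\{0,1\}^d:\mathbf 1^\top m=\rho d\}$, and expectations include the list. The features are independent copies of a variable $Z$ with a log-concave density, mean $0$ and variance $1$. Gaussian, uniform and exponential features all qualify after standardization. In this model $R_0(\beta)=\rho\|\beta\|^2$.

### 4.1. From MCAR to censoring

For $\theta\in[0,\infty)$, let
$$p_\theta(z)=\frac1{1+e^{-\theta z-b_\theta}},\qquad\text{with $b_\theta$ chosen so that }\mathbb Ep_\theta(Z)=\rho.$$
Let $p_\infty(z)$ be the indicator that $z$ exceeds the $(1-\rho)$-quantile of $Z$. Given $Z$, let $B$ be Bernoulli with parameter $p_\theta(Z)$. The mutual information of $Z$ and $B$ is $I(\theta)=H(\rho)-\mathbb EH(p_\theta(Z))$. It increases continuously and strictly from $0$ to $H(\rho)$ on $[0,\infty]$.

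For $\alpha\in[0,\infty]$, choose $\theta$ by
$$I(\theta)=\min\{\alpha,H(\rho)\},\tag{3}$$
and define $g(z)=\int_0^z(1-p_\theta(t))\,dt$ and
$$\lambda_\perp=\rho\operatorname{Var}(Z\mid B=1),\qquad \lambda_\parallel=1-\operatorname{corr}(Z,g(Z))^2,\qquad\gamma=\operatorname{Var}(\mathbb E[Z\mid B]).$$

**Theorem 2.** *Let $n,d\to\infty$ with $(\log n)/d\to\alpha\in[0,\infty]$.*

*(a) For each fixed $r$, the pairs $(X_j,M_j)_{j\le r}$ converge in total variation to $r$ independent copies of $(Z,B)$.*

*(b) The observed entries determine one statistic of the hidden ones:*
$$\operatorname{Var}\Big(\sum_{j:M_j=1}g(X_j)-\sum_{j:M_j=0}\big(X_j-g(X_j)\big)\Big)=o(d).$$

*(c) Write $\bar\beta=\mathbf 1^\top\beta/\sqrt d$. Uniformly over $\|\beta\|\le1$,*
$$R_{\rm lin}(\beta)=\lambda_\perp(\|\beta\|^2-\bar\beta^2)+\lambda_\parallel\bar\beta^2+o(1),$$
$$R_{\rm imp}(\beta)=R_{\rm lin}(\beta)+\gamma\,(\|\beta\|^2-\bar\beta^2)+o(1).$$
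*If $\bar\beta\to0$ or $\alpha=0$, then $R_{\rm Bayes}(\beta)=R_{\rm lin}(\beta)+o(1)$.*

The proof occupies Appendices B and C. Choosing one of $n$ patterns conveys at most $\log n$ nats about a row, and logistic self-masking is the way to spend this budget that hides the most value. Once $\log n$ exceeds $dH(\rho)$ the budget no longer binds, and the largest entries are censored.

Part (b) is a finer effect. The score of a row's pattern is nearly the best of $n$ scores, so it fluctuates much less than a single score does. This ties the hidden entries to the observed ones.

**Corollary 1.** *As $\alpha\downarrow0$,*
$$\lambda_\perp=\rho+\mathbb E[Z^3]\sqrt{2\rho(1-\rho)\alpha}+O(\alpha),\qquad\gamma=2\alpha+O(\alpha^{3/2}),$$
$$\lambda_\parallel=\frac{\rho\,\alpha}{2(1-\rho)}\Big(\mathbb E[Z^4]-1-\mathbb E[Z^3]^2\Big)+O(\alpha^{3/2}).$$

**Remark 2.** If $\mathbb E[Z^3]>0$ and $\alpha>0$ is small, the Bayes risk strictly exceeds $R_0$ in the limit for unit vectors $\beta\perp\mathbf 1$. Our lower bound holds even for predictors that know the list. Hence "Gaussian" cannot be weakened to "log-concave" in Theorem 1.

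**Table 1.** Limiting risks for Gaussian features, $\rho=1/2$ and $\|\beta\|=1$, computed from Theorem 2.

| Signal and model | Random assignment | Adversarial, $\alpha=0$ | Adversarial, $\alpha\ge\log2$ |
|---|---|---|---|
| $\beta\perp\mathbf 1$, adaptive linear | 0.5 | 0.5 | 0.182 |
| $\beta\perp\mathbf 1$, mean imputation | 0.5 | 0.5 | 0.818 |
| $\beta\propto\mathbf 1$, either model | 0.5 | 0 | 0.267 |

### 4.2. The size of the leak

When $\alpha=0$, any fixed set of features looks MCAR, yet their normalized sum over all $d$ coordinates is predicted with vanishing error. The next result gives the rate.

**Theorem 3.** *Let $Z$ be Gaussian, $\beta=\mathbf 1/\sqrt d$ and $\ell=\min\{\log n,d\}$. For all $n\ge2$ and all $d$,*
$$c\Big(\frac1\ell+\frac\ell d\Big)\le R_{\rm lin}(\beta)=R_{\rm imp}(\beta)\le C\Big(\frac1\ell+\frac\ell d\Big).$$
*Moreover $R_{\rm Bayes}(\beta)\ge c/\ell$. So the Bayes risk is of order $1/\log n$ whenever $\log n\le\sqrt d$.*

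The proof is in Appendix D. The term $1/\ell$ comes from the randomness of the list. The term $\ell/d$ comes from the norm of the row, on which the matched score depends.

The linear risk is therefore not monotone in $n$. It falls to order $d^{-1/2}$ at $\log n\approx\sqrt d$ and then rises back to a constant. Since $R_0(\beta)=\rho$ for every list in $\mathcal M$, and knowing the list cannot hurt, some fixed list attains the factor $\log n$ of Theorem 1.

### 4.3. Implications for benchmarks

1. An adversarial benchmark should be reported next to a random reassignment of the same patterns. The baseline of Bertsimas et al. (2021) is different: it leaves the patterns in place on a table completed by imputation.
2. The number of rows is a parameter of the mechanism, through (3). Regenerating the benchmark at several sample sizes changes the prediction problem itself.
3. For signals orthogonal to $\mathbf 1$, adaptive models gain $\gamma\|\beta\|^2$ over mean imputation. For small $\alpha$ this is about $2\alpha\|\beta\|^2$, whatever the missing rate and the feature law.

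## 5. Conclusion

Maximizing the hidden sum does not maximize prediction error. With Gaussian features it never raises the optimal risk for a linear response. With independent features and random patterns, it interpolates between MCAR and censoring while disclosing one statistic of the hidden data.

Two questions remain open. In the direction $\mathbf 1$ with $\log n\gg\sqrt d$, we determine the linear risk but only bound the Bayes risk. For correlated features, we have Theorem 1 and Proposition 1 but no exact formula.

## Appendix A: Proof of Theorem 1

Fix a pattern $m$ of positive probability. Let $\Sigma_m$ be the Gaussian conditional covariance of its hidden coordinates given the others, and let $\beta_m$ be the hidden part of $\beta$. Under MCAR, the optimal residual for this pattern is an affine function of $X$ with variance $r_m=\beta_m^\top\Sigma_m\beta_m$. Thus $R_0=\mathbb E\,r_M$.

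*Upper bound.* Take an arrangement $(m_1,\dots,m_n)$ of the list with $m_1=m$. Up to a null set, it is assigned exactly when the table lies in the convex cone
$$\Big\{\sum_im_i^\top x^{(i)}\ge\sum_im_{\tau(i)}^\top x^{(i)}\ \text{ for all permutations }\tau\Big\}.$$
Any two such arrangements differ by a permutation of rows $2,\dots,n$. So conditioning on this cone gives $X$ its law given $M=m$.

Conditioning a Gaussian vector on a convex set does not increase the variance of any affine function (Brascamp and Lieb 1976). The MCAR residual therefore has conditional variance at most $r_m$. Subtracting its conditional mean gives an adaptive linear model with conditional risk at most $r_m$.

*Lower bound.* This part uses only (1) and (2), so it also covers random lists. Put $\|v\|_*^2=v^\top\Sigma^{-1}v$ and $L=\sqrt{2\log(2n_m)}\geq1$. Let $f$ be the density of $X$ given $M=m$. Let $D(v)=\int(f(x)-f(x+v))_+dx$ be the total variation distance between this law and its translate by $v$.

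Suppose that $v\ge0$ is supported on the hidden coordinates. Then $m^\top v\ge m'^\top v$ for every pattern $m'$, so $h_m(x+v)\ge h_m(x)$ by (1). Hence
$$f(x+v)\ge f(x)\exp\big(-v^\top\Sigma^{-1}(x-\mu)-\|v\|_*^2/2\big).$$
If $G$ is a standard Gaussian function of $X$, Jensen's inequality and (2) give $\exp(L\,\mathbb E[|G|\mid M=m])\le2n_me^{L^2/2}$. That is, $\mathbb E[|G|\mid M=m]\le L$. Therefore
$$D(v)\le\min\{1,\,L\|v\|_*+\|v\|_*^2/2\}\le2L\|v\|_*.$$
For any $v$ supported on the hidden coordinates, splitting into positive and negative parts gives $D(v)\le4L\sqrt\kappa\,\|v\|_*$.

Assume $r_m>0$, and take $v=t\Sigma_m\beta_m$ on the hidden coordinates. The corresponding block of $\Sigma^{-1}$ is $\Sigma_m^{-1}$, so $\|v\|_*=t\sqrt{r_m}$. Choose $t$ so that this equals $1/(8L\sqrt\kappa)$, which makes $D(v)\le1/2$.

Translation by $v$ leaves the observed entries unchanged. It thus shifts the residual $e$ of any predictor by $\Delta=\beta^\top v=\sqrt{r_m}/(8L\sqrt\kappa)$. Conditionally on $M=m$,
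$$\mathbb P(|e|<\Delta/2)\le\mathbb P(|e+\Delta|<\Delta/2)+\tfrac12\le\mathbb P(|e|\ge\Delta/2)+\tfrac12 .$$
So $\mathbb P(|e|\ge\Delta/2)\ge1/4$, and
$$\mathbb E[e^2\mid M=m]\ge\frac{\Delta^2}{16}=\frac{r_m}{2048\,\kappa\log(2n_m)}.\qquad\square\tag{4}$$

## Appendix B: The matched score

We work in the model of Section 4 and use four known results.

**(T1)** Lipschitz functions satisfy $\operatorname{Var}f(X)\le C\,\mathbb E\|\nabla f(X)\|^2$. If $f$ is 1-Lipschitz, then $\mathbb P(|f(X)-\mathbb Ef(X)|\ge t)\le Ce^{-ct}$. These follow from the one-dimensional Poincaré inequality (Bobkov 1999) by tensorization (Ledoux 2001).

**(T2)** Let $P$ be uniform on $\mathcal M$ and let $\tau$ be a uniform transposition of coordinates. Then $\operatorname{Ent}(f(P)^2)\le Cd\,\mathbb E(f(P)-f(P^\tau))^2$, where $\operatorname{Ent}(V)=\mathbb E[V\log(V/\mathbb EV)]$ (Lee and Yau 1998; Filmus et al. 2018, Theorem 1).

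**(T3)** If $X$ is Gaussian and $f$ is convex, then $y\mapsto\Phi^{-1}(\mathbb P(f(X)\le y))$ is concave, where $\Phi$ is the standard normal distribution function (Ehrhard 1983).

**(T4)** A nonnegative square matrix with row sums $r_i$ and column sums $r'_a$ is within entrywise $\ell_1$ distance $2\sum_i|r_i-1|+2\sum_a|r'_a-1|$ of a doubly stochastic matrix (Altschuler et al. 2017, Lemma 7).

Define the unit vectors $u(m)=(m-\rho\mathbf 1)/\sqrt{\rho(1-\rho)d}$, and call $u(m)^\top x$ the *score*. The adversarial assignment maximizes the total score. Put
$$T=u(M)^\top X,\qquad F_N(x)=\max_{a\le N}u(P^{(a)})^\top x,\qquad G_N(x)=\mathbb EF_N(x),$$
$$\mu_N=\mathbb EG_N(X),\qquad\varepsilon=\frac1{\sqrt{\log n}}+\min\Big\{1,\sqrt{\frac{\log n}{d}}\Big\}.$$

**Lemma 1.** *Let $K=\|x\|/\sqrt d$, $2\le N\le n$ and $k\ge1$. Then*
$$\|F_N(x)-G_N(x)\|_k\le\frac{C_kK}{\sqrt{\log N}},\qquad G_n(x)-G_N(x)\le CK\,\frac{1+\log(n/N)}{\sqrt{\log N}},$$
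*and $\|F_n(X)-\mu_n\|_k\le C_k\varepsilon$.*

*Proof.* Let $\xi(m)=u(m)^\top x$ and $\xi=\xi(P)$. For every $m$, $\mathbb E_\tau(\xi(m)-\xi(m^\tau))^2\le CK^2/d$. Applying (T2) to $e^{\lambda\xi/2}$ (Herbst's argument) gives
$$\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2K^2}\quad\text{for all }\lambda\in\mathbb R.\tag{5}$$

Let $q(y)=\inf\{t:\mathbb P(\xi>t)\le e^{-y}\}$ for $y>0$, and put $f=(\xi-q(y))_+$. This function is supported on a set of probability at most $e^{-y}$. Jensen's inequality and (T2) give
$$y\,\mathbb Ef^2\le\operatorname{Ent}(f^2)\le CK^2e^{-y}.$$
By Markov's inequality, $q(y+1)-q(y)\le CK/\sqrt y$. Summing these increments,
$$|q(y')-q(y)|\le CK\,(1+|y'-y|)/\sqrt y\qquad(y,y'\ge1/2).\tag{6}$$

The variable $F_N(x)$ has the law of $q(E^*)$, where $E^*$ is the maximum of independent standard exponentials $E_1,\dots,E_N$. We have $\|E^*-\log N\|_k\le C_k$. On $\{E^*\ge1/2\}$ we apply (6) with $y=\log N$. The complement has probability at most $2^{-N}$. On it, $0\le q(\log N)-q(E^*)\le|q(\log N)|+|q(E_1)|$, and this bound has $L^{2k}$ norm at most $C_kK\sqrt{\log N}$ by (5). Hence
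$$\|F_N(x)-q(\log N)\|_k\le C_kK/\sqrt{\log N}.$$
Together with (6), this proves the first two claims.

Finally, $G_n$ is subadditive, and (5) gives $G_n(v)\le C\|v\|\min\{1,\sqrt{(\log n)/d}\}$. So $G_n$ is $C\varepsilon$-Lipschitz. The last claim follows from (T1) and the first claim. □

The next lemma shows that competition between rows does not increase the order of these fluctuations.

**Lemma 2.** *We have $\|T-\mu_n\|_3\le C\omega$, where $\omega=\varepsilon$ if $Z$ is Gaussian and $\omega=1$ otherwise.*

*Proof.* Since $T\le F_n(X)$, Lemma 1 handles $(T-\mu_n)_+$. We bound $(\mu_n-T)_+$ in three steps.

*Step 1: every set of patterns serves some rows well.* Draw a second independent list, with maximal score $F_n'$. Rank the $2n$ patterns by their scores at $X$, breaking ties at random. Let $W\subseteq[n]$ index the original patterns that outrank all the new ones. By exchangeability, $\mathbb P(|W|\ge j)\le2^{-j}$.

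The probability $\mathbb P(a\in W\mid\mathcal L)$ depends only on $P^{(a)}$. It is invariant under coordinate permutations, which act transitively on $\mathcal M$. It is therefore constant and equal to $1/(n+1)$. Set
$$A=1+\mathbb E\big[|W|^2\mid\mathcal L\big]+\mathbb E\big[\,|(F_n(X)-\mu_n)/\varepsilon|^{48}\mid\mathcal L\big],$$
so that $\mathbb EA\le C$ by Lemma 1.

From now on we condition on $\mathcal L$. For $U\subseteq[n]$ with $|U|=r\ge1$, let
$$f_U(x)=\max_{a\in U}u(P^{(a)})^\top x,\qquad\eta=\eta_r=\frac{(r/n)^2}{8A},\qquad D=C\varepsilon\eta^{-1/16}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(W\cap U\ne\emptyset)\ge(r/(n+1))^2/A\ge2\eta$. On this event $f_U(X)\ge F_n'(X)$. Also $f_U\le F_n$ and $A\le1/\eta$. Markov's inequality with exponent $48$, applied to $F_n'$ and to $F_n$, gives
$$\mathbb P(f_U(X)\ge\mu_n-D)\ge\eta,\qquad\mathbb P(f_U(X)>\mu_n+D)\le\eta^2.\tag{7}$$

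*Step 2: it then serves almost all rows well.* We claim that for $t\ge0$,
$$\mathbb P\big(f_U(X)\le\mu_n-C\omega\,\eta^{-1/12}(1+t)\big)\le\eta^2e^{-t}.\tag{8}$$

The function $f_U$ is 1-Lipschitz. By (T1) and (7), $\mathbb Ef_U(X)\ge\mu_n-D-C\log(1/\eta)$. A second use of (T1) proves (8) with $\omega=1$.

In the Gaussian case, $\Lambda(y)=\Phi^{-1}(\mathbb P(f_U(X)\le y))$ is concave by (T3). By (7),
$$\Lambda(\mu_n-2D)\le\Phi^{-1}(1-\eta),\qquad\Lambda(\mu_n+D)\ge\Phi^{-1}(1-\eta^2).$$
For $\eta\le1/8$, these two bounds differ by at least a universal $c>0$. Concavity gives $\Lambda(\mu_n-2D-3Dy)\le\sqrt{2\log(1/\eta)}-cy$ for $y\ge0$. Taking $y=C(\log(1/\eta)+t)$ proves (8) with $\omega=\varepsilon$.

*Step 3: duality.* Consider the event that, for some $r$, there are $r$ rows and $r$ patterns all of whose $r^2$ scores are at most the threshold in (8). The rows are independent, so its probability is at most
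$$\sum_r\binom nr^2(\eta_r^2e^{-t})^r\le\sum_{r\geq1}(e^{-t}/8)^r\le e^{-t}.$$
Hence there is a variable $\Xi\ge0$ with $\mathbb P(\Xi>t)\le e^{-t}$ and the following property. For every $r$, any $r$ rows and any $r$ patterns contain a pair with score at least $\mu_n-C\omega\eta_r^{-1/12}(1+\Xi)$.

Linear programming duality provides numbers $\varphi_i,\psi_a$ with $\varphi_i+\psi_a\ge u(P^{(a)})^\top X^{(i)}$, and equality on matched pairs. Let $\varphi_{(r)}$ and $\psi_{(r)}$ be their $r$-th smallest values. Applying the property to the $r$ rows and $r$ patterns with the smallest dual values gives
$$\varphi_{(r)}+\psi_{(r)}\ge\mu_n-C\omega\eta_r^{-1/12}(1+\Xi).$$
All but at most $2(r-1)$ matched pairs have score at least $\varphi_{(r)}+\psi_{(r)}$. Take $r=\lceil j/2\rceil$. The $j$-th smallest matched score then falls below $\mu_n$ by at most $C\omega(1+\Xi)(An^2/j^2)^{1/12}$. Removing the conditioning and using the exchangeability of the rows,
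$$\mathbb E(\mu_n-T)_+^3\le C\omega^3\,\mathbb E\big[(1+\Xi)^3A^{1/4}\big]\,\frac1n\sum_{j\le n}(n/j)^{1/2}\le C\omega^3.\qquad\square$$

**Lemma 3.** *As $n\to\infty$, $\|T-G_n(X)\|_2\to0$ uniformly in $d$.*

*Proof.* Let $N=\lceil n/\log^4n\rceil$. Let $k(x,\cdot)$ be the density, relative to the uniform law on $\mathcal M$, of the best of $N$ random patterns at $x$. Then $0\le k\le N$ and $\mathbb Ek(x,P)=1$. By symmetry under coordinate permutations, also $\mathbb Ek(X,m)=1$ for every $m$.

Consider the matrix with entries $k(X^{(i)},P^{(a)})/n$. Its expected total score is $n\mu_N$. Each row sum and each column sum has mean $1$ and variance at most $N/n$. Round it to a doubly stochastic matrix by (T4). By Birkhoff's theorem, the rounded matrix scores no more than the optimal assignment.

By (T1), the largest of the $n^2$ absolute scores has $L^2$ norm at most $C\log n$. The Cauchy–Schwarz inequality and Lemma 1 now give
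$$\mathbb ET\ge\mu_N-C\sqrt{N/n}\,\log n\ge\mu_n-o(1).$$
Since $T\le F_n(X)$, we get $\mathbb E|T-F_n(X)|\to0$. Lemma 1 then gives $\mathbb E|T-G_n(X)|\to0$. This difference is bounded in $L^3$ by Lemmas 1 and 2, so it tends to $0$ in $L^2$. □

## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $J(\theta)=\mathbb E[Zp_\theta(Z)]$. Differentiating under the constraint $\mathbb Ep_\theta(Z)=\rho$ gives
$$J'(\theta)=\mathbb E\big[p_\theta(Z)(1-p_\theta(Z))(Z+b_\theta')^2\big]>0,\qquad I'(\theta)=\theta J'(\theta).$$
Quantiles of $Z$ are unique, so $p_\theta(Z)\to p_\infty(Z)$ almost surely as $\theta\to\infty$. This justifies the properties of $I$ stated before (3).

Denote the solution of (3) by $\theta^*$. Let $Q_\theta$ be the law of $d$ independent copies of $(Z,B)$ at slope $\theta$. Let $\hat M$ be the pattern in the list with the highest score at $X$. Below, $M'$ stands for either $M$ or $\hat M$. Both are uniform on $\mathcal M$.

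*Step 1: random coding.* Fix $0<\theta<\theta^*$. We show that
$$\mathbb E[M'^\top X]\ge d\,(J(\theta)-o(1)).\tag{9}$$
By the law of large numbers, there is a sequence $\delta_d\to0$ such that the following holds for all $x$ in a set of probability tending to $1$. First, $\|x\|\le2\sqrt d$. Second, $Q_\theta(\cdot\mid x)$ gives mass at least $1/2$ to the vectors $m\in\{0,1\}^d$ that satisfy
$$|\mathbf 1^\top m-\rho d|\le\delta_dd,\qquad m^\top x\ge d(J(\theta)-\delta_d),\qquad Q_\theta(m\mid x)\le e^{-d(H(\rho)-I(\theta)-\delta_d)}.$$
There are thus at least $e^{d(H(\rho)-I(\theta)-o(1))}$ such vectors.

Changing at most $\delta_dd$ coordinates moves each of them into $\mathcal M$. This map is at most $e^{o(d)}$-to-one and changes $m^\top x$ by $o(d)$. So a fraction at least $e^{-d(I(\theta)+o(1))}$ of $\mathcal M$ satisfies $m^\top x\ge d(J(\theta)-o(1))$. Since $I(\theta)<\alpha$, the list contains such a pattern with probability tending to $1$.

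The exceptional event contributes $o(d)$, because $|m^\top X|\le\sqrt d\,\|X\|$. This proves (9) for $\hat M$. Lemma 3 transfers it to $M$.

*Step 2: relative entropy.* For finite $\theta$, let
$$\Delta_\theta=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid M',\mathcal L)\,\big\|\,Q_\theta(\cdot\mid M')\big).$$
For $m\in\mathcal M$, the log-density of $Q_\theta(\cdot\mid m)$ relative to the law of $X$ is
$$\theta m^\top x+d\,(b_\theta\rho+H(\rho))-\sum_j\log(1+e^{\theta x_j+b_\theta}).$$
Its expectation at $(X,M')$ equals $dI(\theta)+\theta(\mathbb E[M'^\top X]-dJ(\theta))$.

The list is independent of $X$, and given the list, $M'$ takes at most $\min\{n,|\mathcal M|\}$ values. So the mutual information between $X$ and $(M',\mathcal L)$ is at most $\min\{\log n,dH(\rho)\}$. With (9), this gives
$$\limsup\Delta_\theta/d\le I(\theta^*)-I(\theta)\qquad\text{if $\theta=0$ or $\theta<\theta^*$.}$$
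A diagonal choice yields finite slopes $\theta_d\to\theta^*$ with $\Delta_{\theta_d}=o(d)$. Since $\log|\mathcal M|=dH(\rho)-O(\log d)$, the chain rule and convexity also give
$$\mathrm{KL}\big(\mathrm{law}(X,M')\,\big\|\,Q_{\theta_d}\big)=o(d).\tag{10}$$

*Step 3: parts (a) and (b).* Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint blocks. Apply this to (10) with $\lfloor d/r\rfloor$ blocks of $r$ coordinates, which all have the same law. Pinsker's inequality gives (a).

Now apply the same two inequalities conditionally on $X$, with $M'=\hat M$. Writing $\hat p_j(x)=\mathbb P(\hat M_j=1\mid X=x)$, we get
$$\sum_j\mathbb E\big(\hat p_j(X)-p_{\theta^*}(X_j)\big)^2=o(d).$$
Define
$$\Psi(x)=(1-\rho)\mathbf 1^\top x-\sqrt{\rho(1-\rho)d}\;G_n(x)-\sum_jg(x_j).$$
Almost everywhere, $\partial_j\Psi(x)=p_{\theta^*}(x_j)-\hat p_j(x)$. By (T1), $\operatorname{Var}\Psi(X)=o(d)$. The sum of the observed entries is
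$$S:=\sum_{j:M_j=0}X_j=(1-\rho)\mathbf 1^\top X-\sqrt{\rho(1-\rho)d}\;T.\tag{11}$$
Lemma 3 therefore gives $\operatorname{Var}(S-\sum_jg(X_j))=o(d)$, which is (b).

*Step 4: reduction to two directions.* Each of the three risks is the squared distance from $\beta^\top X$ to a closed subspace of $L^2$ that is invariant under coordinate permutations. It is thus a permutation-invariant quadratic form bounded by $\|\beta\|^2$:
$$R(\beta)=a_\perp(\|\beta\|^2-\bar\beta^2)+a_\parallel\bar\beta^2,\qquad a_\perp,a_\parallel\in[0,1].$$
The risk of predicting $X_1$ is $a_\perp+O(1/d)$.

The projection of $\mathbf 1^\top X$ is itself invariant. In both linear classes, the invariant predictors are the affine functions of $S$. Hence, for all $n$ and $d$,
$$R_{\rm lin}(\mathbf 1/\sqrt d)=R_{\rm imp}(\mathbf 1/\sqrt d)=1-\operatorname{corr}(\mathbf 1^\top X,S)^2.\tag{12}$$
By (b), this tends to $\lambda_\parallel$. If $\alpha=0$, then $g$ is linear and $\lambda_\parallel=0$, so the Bayes risk in this direction also tends to $0$.

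*Step 5: orthogonal directions.* Part (a) implies convergence of the first two moments of $X_1$ given $M_1$, because the law of $X_1$ is fixed. Predicting a hidden $X_1$ by a constant shows that $a_\perp\le\lambda_\perp+o(1)$ for $R_{\rm lin}$.

For the reverse bound, let $\mathcal F_j$ be generated by $M$, $\mathcal L$, the observed entries and $X_1,\dots,X_{j-1}$. Let $\nu_\theta$ be the law of $Z$ given $B=1$. Reveal the observed entries first, and then the hidden ones in order. The chain rule gives
$$\mathbb E\sum_jM_j\,\mathrm{KL}\big(\mathrm{law}(X_j\mid\mathcal F_j)\,\big\|\,\nu_{\theta_d}\big)\le\Delta_{\theta_d}=o(d).$$
Also $\nu_{\theta_d}\to\nu_{\theta^*}$ in total variation. So for any fixed tolerance, the expected number of hidden coordinates whose conditional law is farther than that from $\nu_{\theta^*}$ is $o(d)$.

The variance of a law $\nu$ equals $\frac12\iint(z-z')^2\,d\nu\,d\nu$, so it is lower semicontinuous in total variation. It follows that
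$$\sum_j\mathbb E\operatorname{Var}(X_j\mid\mathcal F_j)\ge d\,(\lambda_\perp-o(1)).$$
Less information cannot lower the risk. Hence $a_\perp\ge\lambda_\perp-o(1)$ for $R_{\rm Bayes}$, even if the list is known.

For mean imputation, put $\tilde X_j=(1-M_j)(X_j-\mathbb E[X_j\mid M_j=0])$. Then
$$\operatorname{Cov}(X_1,\tilde X_1)=\operatorname{Var}\tilde X_1\to(1-\rho)\operatorname{Var}(Z\mid B=0).$$
The sum $\sum_j\tilde X_j$ differs from $S$ by a constant, so its variance is $O(d)$. By symmetry, $\operatorname{Cov}(\tilde X_1,\tilde X_2)$ and $\operatorname{Cov}(X_1,\tilde X_2)$ are then $O(1/d)$. The best predictor of $X_1-X_2$ is a multiple of $\tilde X_1-\tilde X_2$. Therefore $a_\perp\to1-(1-\rho)\operatorname{Var}(Z\mid B=0)$, which equals $\lambda_\perp+\gamma$ by the law of total variance. This completes (c). □

*Proof of Corollary 1.* Since $\mathbb EZ=0$, we have $b_0'=0$ and
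$$p_\theta(z)=\rho+\theta\rho(1-\rho)z+O(\theta^2(1+z^2)).$$
All moments of $Z$ are finite. So $J(\theta)=\theta\rho(1-\rho)+O(\theta^2)$ and $\alpha=I(\theta)=\theta^2\rho(1-\rho)/2+O(\theta^3)$. Moreover,
$$\lambda_\perp=\mathbb E[Z^2p_\theta(Z)]-\frac{J(\theta)^2}\rho,\qquad\gamma=\frac{J(\theta)^2}{\rho(1-\rho)},$$
$$g(z)=(1-\rho)\Big(z-\frac{\theta\rho z^2}2\Big)+O(\theta^2(1+|z|^3)).$$
The residual variance of $Z^2$ after regression on $Z$ is $\mathbb E[Z^4]-1-\mathbb E[Z^3]^2$. Substitution gives the three expansions. □

## Appendix D: Proof of Theorem 3

The variable $T$ depends on the rows only through their projections onto $\mathbf 1^\perp$. It is therefore independent of $Y=\mathbf 1^\top X/\sqrt d$. By (11) and (12),
$$R_{\rm lin}=R_{\rm imp}=\frac v{1+v},\qquad v=\frac\rho{1-\rho}\operatorname{Var}T.$$
Lemma 2 gives $\operatorname{Var}T\le C\varepsilon^2\le C(1/\ell+\ell/d)$, which is the upper bound. Inequality (4), with $\kappa=1$ and $n_m\le\min\{n,2^d\}$, gives $R_{\rm Bayes}\ge c/\ell$.

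It remains to show that $\operatorname{Var}T\ge c\ell/d$. We may assume that $\ell$ exceeds a large constant, since otherwise the bound $c/\ell$ suffices.

By (5), two independent patterns satisfy $u(P)^\top u(P')\le1/2$ except with probability $e^{-cd}$. For a small $c'>0$, the first $\lceil e^{c'\ell}\rceil$ vectors $u(P^{(a)})$ are therefore at pairwise distance at least $1$ with probability at least $1/2$. Sudakov's minoration gives $\mu_n\ge c\sqrt\ell$. By Lemma 2, $\mathbb ET\ge c\sqrt\ell$ as well.

Write the projection of $X$ onto $\mathbf 1^\perp$ as $\Gamma\Omega$, where $\Gamma\sim\chi_{d-1}$ is independent of the unit vector $\Omega$. By (1), $M$ maximizes $\Gamma\,u(m)^\top\Omega$ minus a price that does not depend on $\Gamma$. So $u(M)^\top\Omega$ is nondecreasing in $\Gamma$ when everything else is fixed. Hence $\mathbb E[T\mid\Gamma]=\Gamma\,t(\Gamma)$ for a nondecreasing function $t$.

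Under the law of $\Gamma$ reweighted by $\Gamma/\mathbb E\Gamma$, the nondecreasing functions $t(\Gamma)$ and $\Gamma-\mathbb E\Gamma$ have nonnegative covariance. This means that
$$\operatorname{Cov}(T,\Gamma)=\mathbb E\big[\Gamma\,t(\Gamma)(\Gamma-\mathbb E\Gamma)\big]\ge\mathbb ET\,\frac{\operatorname{Var}\Gamma}{\mathbb E\Gamma}.$$
Since $\operatorname{Var}\Gamma\ge c$ and $(\mathbb E\Gamma)^2\le d$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}T\ge(\mathbb ET)^2\,\frac{\operatorname{Var}\Gamma}{(\mathbb E\Gamma)^2}\ge\frac{c\,\ell}d.\qquad\square$$
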